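# On the Multiplier Rule for Infinite-Dimensional Programs

Claude

*Autonomous unpublished manuscript*

#### Abstract

Beltrami derived the Kuhn–Tucker conditions for convex programs in Hilbert space from the weak convergence of a penalty method. We give a short direct proof. Each multiplier in turn is made as large as possible, and a single vector sum shows that the derivative of the Lagrangian is then zero. No compactness, inner product, separation theorem or theorem of the alternative is used. The proof applies to finitely many inequality constraints in any real normed space. It assumes only Gâteaux differentiability at the minimum and a direction in which every active constraint has a negative derivative.

---

This note concerns the multiplier rule which is the main result (Theorem 2) of Beltrami's paper [1]. The original proof follows Courant's penalty idea [2]. It passes through four lemmas on weak convergence and existence of minima, a convergence theorem for penalized minima, a bound on approximate multipliers, and a passage to the limit. Shorter penalty proofs are now known in finite dimensions (McShane [3], Haeser–dos Santos [4]). Other proofs linearize the program and appeal to a form of Farkas' lemma (Birbil–Frenk–Still [5], Blot [6]), for which there are short geometric and algebraic arguments [7, 8, 9]. The elementary proofs of Brezhneva–Tret'yakov [10] and May [11] assume that the active derivatives are linearly independent, and so do not cover Beltrami's theorem.

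We work on the cone of directions in which all active constraints have negative derivatives. The derivative of the objective is nonnegative there. We add to it as much of each constraint derivative as we can without destroying this property, and show that nothing remains. The whole proof consists of Lemma 1 and the few lines proving Theorem 1, and it quotes no other result. The second section is not needed for the multiplier rule. It recovers Beltrami's results on the penalty method, for convex penalty terms.

## A Multiplier Rule by Exhaustion

We minimize a real function $f$ on the set $\Omega_1$ where $g_j=0$ for $j\le r$ and $g_j\le0$ for $r<j\le m$. For a point $x_0\in\Omega_1$ we put $J=\{j\mid g_j(x_0)=0\}$. As in [1], the multiplier rule is stated for $r=0$. Equality constraints are treated in a remark.

**Lemma 1.** *Let $a,b_1,\dots,b_l$ be linear functionals on a real vector space. Suppose that the cone $C=\{u\mid b_j(u)<0\text{ for all }j\}$ is nonempty and that $a\ge0$ on $C$. Then $a+\sum_j\lambda_jb_j=0$ for some $\lambda_j\ge0$.*

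*Proof.* Put $L_0=a$ and, for $j=1,\dots,l$,

$$
\lambda_j=\inf\{L_{j-1}(u)\mid u\in C,\ b_j(u)=-1\},\qquad L_j=L_{j-1}+\lambda_jb_j. \tag{1}
$$

Every point of $C$ has a positive multiple at which $b_j=-1$. So at each step $0\le\lambda_j<\infty$, and $0\le L_j\le L_{j-1}$ on $C$. We show that $L=L_l$ is zero.

Given $\epsilon>0$, use (1) to choose $u_j\in C$ with $b_j(u_j)=-1$ and $L_j(u_j)<\epsilon$. Then $L(u_j)<\epsilon$ as well. Let $v$ be any vector with $b_j(v)<1$ for all $j$. The sum $w=v+u_1+\dots+u_l$ lies in $C$, because $b_j(w)\le b_j(v)-1<0$. Hence

$$
0\le L(w)\le L(v)+l\epsilon ,
$$

and since $\epsilon$ is arbitrary, $L(v)\ge0$. Every vector is a positive multiple of such a $v$. Thus the linear functional $L$ is nonnegative everywhere, and so $L=0$. ∎

We call $f$ *Gâteaux differentiable* at $x_0$ if there is a linear functional $f'(x_0)$ such that $f(x_0+tv)=f(x_0)+tf'(x_0)v+o(t)$ as $t\to0$, for each fixed $v$.

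**Theorem 1.** *Let $r=0$, let $\Omega'$ be an open subset of a real normed space, and let $x_0$ be a local minimum of $f$ on $\Omega'\cap\Omega_1$. Suppose that $f$ and the $g_j$ are Gâteaux differentiable at $x_0$, and that some $h$ satisfies $g_j'(x_0)h<0$ for all $j\in J$. Then there are $\lambda_j\ge0$, with $\lambda_j=0$ for $j\notin J$, such that*

$$
f'(x_0)=-\sum_{j=1}^m\lambda_jg_j'(x_0). \tag{2}
$$

*Proof.* The cone $C=\{u\mid g_j'(x_0)u<0\text{ for all }j\in J\}$ contains $h$. If $u\in C$ and $t>0$ is small, then

$$
g_j(x_0+tu)=g_j(x_0)+tg_j'(x_0)u+o(t)<0
$$

for every $j$, whether or not $j\in J$. Hence $f(x_0+tu)\ge f(x_0)$ for small $t>0$, and so $f'(x_0)u\ge0$. Now apply Lemma 1 to $f'(x_0)$ and the $g_j'(x_0)$, $j\in J$. ∎

Theorem 2 of [1] is a special case. It assumes in addition that the space is a Hilbert space, that $f$ is strictly convex, that the $g_j^2$ are convex, and that the derivatives exist and are weakly continuous on $\Omega'$. It is known that these hypotheses can be dropped, and the reduction to a linear statement is standard (see [6, Theorem 3.1] for $\mathbb R^n$). The statement of Lemma 1 is also classical, being a case of Farkas' lemma.

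What we offer is the proof of Lemma 1, which we have not found in the literature. It has two familiar antecedents. Choosing a constant by an infimum, as in (1), is the device of the one-step extension in the theorems of Hahn–Banach and M. Riesz. Removing as much as possible and then showing that the remainder vanishes is the pattern of the exhaustion proof of the Radon–Nikodym theorem [12, §31].

The saving can be seen by comparison with the two simplest earlier arguments known to us.

The first is the standard nearest-point proof of Gordan's alternative. In Hilbert space one represents the derivatives by gradients, and uses compactness to find a point $p$ of least norm in the convex hull of the objective gradient and the active gradients. One derives the variational inequality for $p$, and excludes $p\ne0$ because $-p$ would be a feasible descent direction. This gives a Fritz John relation, whose leading coefficient must then be shown to be nonzero. None of these steps occurs above, where the only existence principle is that a nonempty set of nonnegative numbers has an infimum.

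The second is the algebraic induction for Farkas' lemma, as in Bartl [9], which has the merit of working over any ordered field. To apply it one first passes from $C$ to the closed cone. Each inductive step then distinguishes whether a constraint is redundant, projects the functionals to form a new system, and converts the multipliers of that system back. Above, the cone and the constraints stay fixed, there are no cases, and each multiplier is given once and for all by (1).

**Remark.** It is mentioned in [1], without a precise statement, that equality constraints can be admitted. This also follows from Lemma 1. Let $r$ be arbitrary, and replace the hypothesis on $h$ by the following one: *for each $j\in J$, the function $g_j$ is continuous and $g_j^2$ is convex on an open ball about $x_0$, and $b_j=g_j'(x_0)\ne0$.* Then (2) still holds, with no restriction on the signs of $\lambda_1,\dots,\lambda_r$.

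Indeed, for $j\in J$ the zeros of $g_j$ in the ball form a convex set containing $x_0$, so they lie in the hyperplane $b_j(x-x_0)=0$. On each of the two open half-balls, $g_j$ therefore has a constant sign, which must be that of $b_j(x-x_0)$. By continuity $g_j$ vanishes between them. The active constraints may thus be replaced by their linearizations. It follows that $a=f'(x_0)$ is nonnegative wherever $b_j=0$ for $j\le r$ and $b_j\le0$ for the other $j\in J$.

Write each equation as two inequalities. It remains to check Farkas' lemma in full: if $a\ge0$ wherever $b_1,\dots,b_l\le0$, then $-a$ belongs to the set $K$ of nonnegative combinations of the $b_j$. If the system $b_1,\dots,b_l<0$ is solvable, as it is for $l=0$, Lemma 1 applies. Otherwise let $k$ be least such that $b_1,\dots,b_k<0$ is not solvable (a choice also used in [6]). Lemma 1, applied to $b_k$ and $b_1,\dots,b_{k-1}$, gives $-b_k\in K$. By induction on $l$, some nonnegative combination of the $b_j$, $j\ne k$, agrees with $-a$ on $\ker b_k$. It differs from $-a$ by a real multiple of $b_k$, and all such multiples lie in $K$.

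## A Return to the Penalty Method

We now recover the convergence theorem of [1], and the observation made there that multipliers arise as limits of penalty terms. The ideas in this section are classical and go back to Courant [2] and Butler–Martin [13].

Write $g^+=\max(g,0)$. Put $p_j=g_j^2$ for $j\le r$ and $p_j=(g_j^+)^2$ for $j>r$, and let

$$
f_n=f+\tfrac12\sum_{j=1}^m k_{n,j}\,p_j,\qquad 0<k_{n,j}\to\infty\quad(n\to\infty).
$$

One standard fact is needed. We include its derivation from the Hahn–Banach theorem.

**Lemma 2.** *A bounded sequence $x_n$ in a real reflexive Banach space $B$ has a weakly convergent subsequence whose limit lies in every closed convex set containing all but finitely many $x_n$.*

*Proof.* The closed span $Y$ of the sequence is separable, so countably many $\varphi_i\in B^*$ separate its points. Pass to a diagonal subsequence on which every $\varphi_i$ converges. The function $q(\varphi)=\limsup\varphi(x_n)$ is sublinear on $B^*$ and bounded by a multiple of $\|\varphi\|$. Given $\psi\in B^*$, the Hahn–Banach theorem and reflexivity provide $x\in B$ with $\psi(x)=q(\psi)$ and $\varphi(x)\le q(\varphi)$ for all $\varphi$.

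By separation, $x$ lies in every closed convex set of the stated kind, and in particular in $Y$. Also $\varphi_i(x)=\lim\varphi_i(x_n)$, so $x$ does not depend on $\psi$. Thus $q(\pm\psi)=\pm\psi(x)$ for every $\psi$, which is weak convergence. ∎

**Theorem 2.** *Let $\Omega_0$ be a closed convex subset of a real reflexive Banach space, with $\Omega_0\cap\Omega_1\neq\emptyset$. Let $f$ and the $p_j$ be convex and lower semicontinuous on $\Omega_0$. Suppose that $\Omega_0$ is bounded, or that $f(x)\to+\infty$ as $\|x\|\to\infty$ in $\Omega_0$. Then each $f_n$ attains its minimum on $\Omega_0$, and any sequence of minimizers $x_n$ has a subsequence converging weakly to a minimizer of $f$ on $\Omega_0\cap\Omega_1$.*

*Proof.* Sublevel sets are taken in $\Omega_0$, and those of $f$ are bounded. A minimizing sequence for $f_n\ge f$ is therefore bounded, and it eventually lies in each closed convex set $\{f_n\le\alpha\}$ with $\alpha>\inf f_n$. Lemma 2 gives a minimizer.

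Let $d$ be the infimum of $f$ on $\Omega_0\cap\Omega_1$. Since $f_n=f$ there, $f_n(x_n)\le d$. So the $x_n$ are bounded, and for each $t\ge0$ they eventually lie in the closed convex set $\{f+t\sum p_j\le d\}$. The weak limit $x$ given by Lemma 2 lies in all these sets. Hence $\sum p_j(x)=0$ and $f(x)\le d$. ∎

This is Theorem 1 of [1], with the hypothesis that its proof uses. There convexity and lower semicontinuity are assumed for $g_j^2$ and asserted to pass to $p_j$.

The assertion is correct when $g_j$ is continuous. On a segment where $g_j$ does not change sign, $(g_j^+)^2$ is $g_j^2$ or $0$. On any other segment the zeros of $g_j$ form an interval separating the two signs. Then $(g_j^+)^2$ vanishes on one side of a zero and equals the nonnegative convex function $g_j^2$ on the other, so it is convex.

Some such proviso is necessary. On $\mathbb R$ take $f(x)=x^2$, with $g=1$ for $x\le0$ and $g=-1$ for $x>0$. Then $g^2$ is constant, but $f$ has no minimum on $\{g\le0\}$.

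**Theorem 3.** *In Theorem 1, suppose also that the space is a Hilbert space and that, on $\Omega'$, $f$ is strictly convex, the $g_j^2$ are convex, and $f,g_j$ have weakly continuous Fréchet derivatives. Let $\Omega_0\subset\Omega'$ be a closed ball of radius $\rho>0$ about $x_0$ such that $x_0$ minimizes $f$ on $\Omega_0\cap\Omega_1$, and let $x_n$ minimize $f_n$ on $\Omega_0$. Then the vectors $\mu_n$ with components $\mu_{n,j}=k_{n,j}g_j^+(x_n)$ are bounded, and each of their limit points is a system of multipliers as in Theorem 1.*

*Proof.* By strict convexity, $x_0$ is the only minimizer on the convex set $\Omega_0\cap\Omega_1$. Theorem 2, applied to every subsequence, shows that $x_n\to x_0$ weakly. For $\|v\|\le\rho$, the minimality of $x_n$ and the convexity of $f_n$ give

$$
f_n'(x_n)v\ \ge\ f_n'(x_n)(x_n-x_0)\ \ge\ f_n'(x_0)(x_n-x_0)=f'(x_0)(x_n-x_0)\to0 .
$$

Using both $v$ and $-v$, and scaling, we obtain for every $v$

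$$
f_n'(x_n)v=f'(x_n)v+\sum_j\mu_{n,j}\,g_j'(x_n)v\to0. \tag{3}
$$

For $j\notin J$, the set $\{x\in\Omega_0\mid g_j(x)\ge0\}$ is the zero set of the continuous convex function $((-g_j)^+)^2$. It is therefore closed and convex, and it omits $x_0$. By Lemma 2 it contains only finitely many $x_n$, so $\mu_{n,j}=0$ for large $n$.

Now take $v=h$ in (3). The term $f'(x_n)h$ converges, and for $j\in J$ the coefficients $g_j'(x_n)h$ have negative limits. Hence the nonnegative numbers $\mu_{n,j}$ are bounded. Along any subsequence on which $\mu_n$ converges, (3) yields (2). ∎

Relation (3) replaces the step in [1] which places $x_n$ in the interior of $\Omega_0$, a conclusion that weak convergence alone does not give.
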